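# A SHORT PROOF OF THE ε-SEPARATION THEOREM FOR CONTINUOUS TIME BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous time Bayesian network with finitely many states, bounded intensities and independent initial values, on a directed graph which may contain cycles. Niemiro (2024) proved that if $\mathcal B$ is ε-separated from $\mathcal A$ by $\mathcal C$, then the future of the subprocess $\mathbf X_{\mathcal B}$ is independent of the past of $\mathbf X_{\mathcal A}$ given the past of $\mathbf X_{\mathcal B\cup\mathcal C}$. We give a short, self-contained proof under the same assumptions. One graph lemma splits the relevant nodes into two groups which interact only through the observed past. Once the process is driven by Poisson clocks, one application of Bayes' formula shows that the groups are conditionally independent. Neither the d-separation theorem nor the density formula for jump processes is needed.

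*2020 Mathematics Subject Classification:* Primary 62H22; Secondary 60J27.

*Key words and phrases:* continuous time Bayesian networks, ε-separation, conditional independence, uniformisation.

## 1. Introduction

**Background.** A continuous time Bayesian network (CTBN) is a multivariate Markov jump process in which the intensities of each component depend on its own state and on the states of its parents in a directed graph [14, 12]. Suppose that the components in $\mathcal B\cup\mathcal C$ have been observed up to time $t$ and we wish to predict those in $\mathcal B$. The graphical condition called ε-separation guarantees that the history of a further set $\mathcal A$ is of no help. For discrete time this was shown in [4, 11]. For CTBNs with independent initial values it is the main new result of Niemiro's paper [10, Theorem 4.7].

The proof in [10], the only one we know of, has three stages. First, the density of a CTBN on the space of trajectories is shown to factorise into interventional densities. Second, this factorisation yields a d-separation theorem for graphs with cycles [10, Theorem 2.10]. For its proof the reader is referred to [3], which in turn relies on the theory of moral graphs [9]. Third, ε-separation is converted into a d-separation statement. The resulting independence of past trajectories is combined with the Markov property of an ancestral subprocess, and the unobserved ancestors are integrated out.

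Related results for stochastic differential equations appear in [1, 8]. They use σ-separation (or, for certain additive noise equations, d-separation) in graphs with past and future copies of the nodes. The σ-separation criterion does not cover all ε-separated triples; see Example 2.3.

**Outline and the contribution of this paper.** We prove Niemiro's theorem directly, dispensing with the first two stages. In Section 2 we show that ε-separation splits the ancestors of $\mathcal A\cup\mathcal B\cup\mathcal C$ into two groups such that every arrow between them starts at an observed node. In Section 3 we recall how a CTBN is generated by Poisson clocks. The theorem is proved in Section 4. We discard the clock ticks which cannot affect the assertion, after which the two groups see each other only through the observed past. This lets us treat past and future in a single step. Apart from the clock construction, the only probabilistic tools are the chain rule for finitely many discrete draws and Bayes' formula. The same argument also proves the discrete time theorem, for which [10] points to a different method.

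The individual devices have precedents. Passing to an ancestral set and deleting the arrows out of observed nodes is Darwiche's test for d-separation in acyclic graphs [2, Chapter 4]; see also [5]. Rerouting a trail along directed paths is familiar from [9], and the first entry of a trail into the ancestors of $\mathcal B$ is used in [10]. The clock construction is Jensen's uniformisation [7], applied to CTBNs in [13]. Conditional independence of trajectories of jump processes is deduced from a factorised likelihood in [3], and from a Girsanov density with respect to a reference process in [6].

## 2. Separation in directed graphs

**Graph terminology.** We use the definitions of [10]. Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph without self-loops. Cycles are allowed. A *trail* is a sequence of distinct nodes together with a choice of an arrow, in either direction, between each two consecutive ones. It is a *directed path* if all its arrows point forward. A single node counts as a directed path. An inner node $v$ of a trail is a *chain* ($\to v\to$ or $\leftarrow v\leftarrow$), a *fork* ($\leftarrow v\to$) or a *collider* ($\to v\leftarrow$).

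We write $\mathrm{pa}(v)$ for the set of parents of $v$, and $\mathrm{an}(\mathcal D)$ for the set of nodes from which a directed path leads to $\mathcal D$. Thus $\mathrm{an}(\mathcal D)$ contains $\mathcal D$ and is closed under taking parents.

Let $\mathcal A,\mathcal B,\mathcal C\subseteq\mathcal V$ be disjoint; $\mathcal C$ may be empty. The set $\mathcal B$ is *ε-separated* from $\mathcal A$ by $\mathcal C$ if each trail from $\mathcal A$ which ends with an arrow $\to b\in\mathcal B$, and meets $\mathcal B$ only at $b$, contains at least one of the following:

- (a) a chain $\leftarrow c\leftarrow$ or a fork $\leftarrow c\to$ with $c\in\mathcal C$;
- (b) a chain $\to c\to$ with $c\in\mathcal C$ which precedes some collider;
- (c) a collider outside $\mathrm{an}(\mathcal C)$.

**Splitting the graph.** Put

$$\mathcal Z=\mathcal B\cup\mathcal C,\qquad \mathcal K=\mathrm{an}(\mathcal A\cup\mathcal Z).$$

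Call a trail *hidden* if it lies in $\mathcal K$ and none of its arrows starts in $\mathcal Z$.

**2.1. Lemma.** *If $\mathcal B$ is ε-separated from $\mathcal A$ by $\mathcal C$, then $\mathcal K$ is the disjoint union of sets $\mathcal K_1\supseteq\mathcal A$ and $\mathcal K_2\supseteq\mathrm{an}(\mathcal B)$ such that every arrow between $\mathcal K_1$ and $\mathcal K_2$, in either direction, starts in $\mathcal Z$.*

*Proof.* Let $\mathcal K_1$ consist of the nodes joined to $\mathcal A$ by a hidden trail, and let $\mathcal K_2=\mathcal K\setminus\mathcal K_1$. Only the inclusion $\mathrm{an}(\mathcal B)\subseteq\mathcal K_2$ needs proof. Suppose, to the contrary, that there is a hidden trail from $\mathcal A$ to $\mathrm{an}(\mathcal B)$.

Let $\mathcal U\supseteq\mathcal A$ be the set of nodes from which a hidden directed path leads to $\mathcal A$. A directed path ending in $\mathcal A$ is hidden or meets $\mathcal Z$, so

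$$\mathcal K=\mathcal U\cup\mathrm{an}(\mathcal B)\cup\mathrm{an}(\mathcal C).\tag{2.2}$$

We modify both ends of the trail. Let $x$ be its last node in $\mathcal U$, and replace the part up to $x$ by a hidden path $a\leftarrow\cdots\leftarrow x$ with $a\in\mathcal A$. This path lies in $\mathcal U$ and no later node does, so we still have a hidden trail. Now let $y$ be the first node of the new trail in $\mathrm{an}(\mathcal B)$, and replace the part from $y$ on by a shortest directed path $y\to\cdots\to b$ from $y$ to $\mathcal B$. This path lies in $\mathrm{an}(\mathcal B)$ and no earlier node does. We obtain a trail $\tau$ which is hidden up to $y$ and meets $\mathcal B$ only at $b$.

If $y\ne a$, then the arrow preceding $y$ starts at $y$, for otherwise the previous node would be in $\mathrm{an}(\mathcal B)$. Hence $y\notin\mathcal Z$, which is also true if $y=a$. In particular $y\neq b$, so $\tau$ ends with $\to b$.

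A chain or fork before $y$ is the start of an arrow of a hidden trail, so it is not in $\mathcal C$. All inner nodes after $y$ are chains $\to v\to$, and no collider follows them. This excludes (a) and (b). A collider of $\tau$ lies on neither of the two inserted paths, so it comes after $x$ and before $y$. It is therefore outside $\mathcal U\cup\mathrm{an}(\mathcal B)$, and by (2.2) it belongs to $\mathrm{an}(\mathcal C)$. This excludes (c) and contradicts ε-separation. ∎

**2.3. Example.** Take the cycle $c_1\to c_2\to w\to c_1$ and add the arrows $a\to c_1$, $d\to c_2$ and $d\to b$. Let $\mathcal A=\{a\}$, $\mathcal B=\{b\}$ and $\mathcal C=\{c_1,c_2\}$. There are two trails from $a$ to $b$:

$$a\to c_1\to c_2\leftarrow d\to b,\qquad a\to c_1\leftarrow w\leftarrow c_2\leftarrow d\to b.$$

They satisfy (b) and (a) respectively, so ε-separation holds. Here $\mathcal K_1=\{a,c_1,w\}$ and $\mathcal K_2=\{c_2,d,b\}$. Each group influences the other, but only through $c_1$ and $c_2$. The second trail is σ-open given $\mathcal C$ in the sense of [8], because $c_2$ and $w$ lie on a common directed cycle. △

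## 3. Stochastic processes

**Continuous time Bayesian networks.** Let $\mathbf X=(X_v(s),\ v\in\mathcal V,\ 0\le s\le u)$ be a right-continuous Markov jump process on a product $\prod_v\mathcal S_v$ of finite sets. As usual, its law is specified by its initial distribution and its intensities. The following is the setting of [10, (3.6), (3.8) and (3.10)].

**3.1. Assumption.** The initial values $X_v(0)$, $v\in\mathcal V$, are independent. Only one component jumps at a time. If the state at time $s$ is $x$, then component $v$ jumps to $x_v'\ne x_v$ with intensity $Q_v(s;x_{\mathrm{pa}(v)};x_v,x_v')$, a bounded measurable function of $s$.

The intensities may vanish and need not be constant in time. For $\mathcal D\subseteq\mathcal V$ we write $\mathbf X_{\mathcal D}[0,t]=(X_v(s),\ v\in\mathcal D,\ 0\le s\le t)$.

**Poisson clocks.** Define the diagonal entries of $Q_v$ so that its rows sum to zero. For a sufficiently large constant $\lambda$, all the matrices

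$$P_v(s;x_{\mathrm{pa}(v)};x_v,x_v')=\mathbb 1(x_v'=x_v)+\lambda^{-1}Q_v(s;x_{\mathrm{pa}(v)};x_v,x_v')$$

are stochastic. Give each node a Poisson clock of rate $\lambda$, the clocks being independent of each other and of $X(0)$. Almost surely there are finitely many ticks in $[0,u]$, all at distinct times. Go through them in chronological order. At a tick $s$ of node $v$, *update* this node by drawing

$$X_v(s)\sim P_v\big(s;X_{\mathrm{pa}(v)}(s-);X_v(s-),\,\cdot\,\big).\tag{3.2}$$

Between its ticks a node keeps its value.

The resulting process is Markov, because the clocks have independent increments. Two or more ticks fall in $(s,s+h]$ with probability $O(h^2)$. Hence, given $X(s)=x$, component $v$ moves to $x'_v\ne x_v$ during this interval with probability

$$\int_s^{s+h}Q_v(r;x_{\mathrm{pa}(v)};x_v,x_v')\,\mathrm dr+O(h^2),$$

and two components move with probability $O(h^2)$. So the process has the prescribed initial distribution and intensities, and we may assume that $\mathbf X$ is generated in this way.

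## 4. Conditional independence involving time

We can now prove [10, Theorem 4.7].

**4.1. Theorem.** *Let $\mathbf X$ satisfy Assumption 3.1 with respect to $\mathcal G$. If $\mathcal B$ is ε-separated from $\mathcal A$ by $\mathcal C$, then for every $t\in[0,u)$,*

$$(X_{\mathcal B}(s),\ t<s\le u)\ \perp\!\!\!\perp\ \mathbf X_{\mathcal A}[0,t]\ \big|\ \mathbf X_{\mathcal B\cup\mathcal C}[0,t].\tag{4.2}$$

*Proof.* Discard the nodes outside $\mathcal K$, and discard the ticks after $t$ of the nodes in $\mathcal K\setminus\mathrm{an}(\mathcal B)$. Both $\mathcal K$ and $\mathrm{an}(\mathcal B)$ are closed under taking parents, so a retained update (3.2) reads only initial values in $\mathcal K$ and results of retained updates. The reduced system therefore generates the same $\mathbf X_{\mathcal K}[0,t]$ and $\mathbf X_{\mathrm{an}(\mathcal B)}[0,u]$. These include everything in (4.2).

Take $\mathcal K_1,\mathcal K_2$ from Lemma 2.1. For $i=1,2$, let $\mathbf R_i$ record, for each node of $\mathcal K_i$, its initial value, its retained ticks and the values drawn at them. Let $\mathbb P$ be the law of $(\mathbf R_1,\mathbf R_2)$. Let $\mathbb P_0$ be the law obtained when every draw (3.2) is replaced by an independent uniform draw from $\mathcal S_v$. Since the initial values and the clocks are independent, $\mathbf R_1$ and $\mathbf R_2$ are independent under $\mathbb P_0$.

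The initial values and ticks have the same law under $\mathbb P$ and $\mathbb P_0$. Given them, only finitely many discrete draws remain, so the chain rule gives $\mathrm d\mathbb P/\mathrm d\mathbb P_0=L_1L_2$, where

$$L_i=\prod_{v\in\mathcal K_i}\ \prod_{\text{retained ticks }s\text{ of }v}|\mathcal S_v|\,P_v\big(s;X_{\mathrm{pa}(v)}(s-);X_v(s-),X_v(s)\big).\tag{4.3}$$

Write the observed past as $\mathbf Z=\mathbf X_{\mathcal Z}[0,t]=(\mathbf Z_1,\mathbf Z_2)$, where $\mathbf Z_i=\mathbf X_{\mathcal Z\cap\mathcal K_i}[0,t]$ is a function of $\mathbf R_i$. Then *$L_i$ is a function of $\mathbf R_i$ and $\mathbf Z$ alone*. Indeed, by Lemma 2.1, a factor with $s\le t$ involves a node of the other group only if that node is in $\mathcal Z$. A factor with $s>t$ has $v\in\mathrm{an}(\mathcal B)$, so it involves only nodes of $\mathrm{an}(\mathcal B)\subseteq\mathcal K_2$.

Let $\mu_i(\cdot\,|\,\mathbf z_i)$ be the conditional law of $\mathbf R_i$ given $\mathbf Z_i=\mathbf z_i$ under $\mathbb P_0$. It exists because the records, being finite lists of times and states, form a standard Borel space. The pairs $(\mathbf R_1,\mathbf Z_1)$ and $(\mathbf R_2,\mathbf Z_2)$ are independent under $\mathbb P_0$, so the $\mathbb P_0$-conditional law of $(\mathbf R_1,\mathbf R_2)$ given $\mathbf Z=\mathbf z$ is $\mu_1(\cdot\,|\,\mathbf z_1)\otimes\mu_2(\cdot\,|\,\mathbf z_2)$. By Bayes' formula,

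$$\mathbb P(\mathrm d\mathbf r_1,\mathrm d\mathbf r_2\,|\,\mathbf Z=\mathbf z)\ \propto\ \big[L_1(\mathbf r_1,\mathbf z)\,\mu_1(\mathrm d\mathbf r_1\,|\,\mathbf z_1)\big]\,\big[L_2(\mathbf r_2,\mathbf z)\,\mu_2(\mathrm d\mathbf r_2\,|\,\mathbf z_2)\big].$$

The normalising constant is the density of the $\mathbb P$-law of $\mathbf Z$ with respect to its $\mathbb P_0$-law, so it is positive and finite $\mathbb P$-almost surely. The right-hand side is a product measure, and hence $\mathbf R_1\perp\!\!\!\perp\mathbf R_2\,|\,\mathbf Z$ under $\mathbb P$. Since $\mathbf X_{\mathcal A}[0,t]$ is a function of $\mathbf R_1$ and $\mathbf X_{\mathcal B}[0,u]$ is a function of $\mathbf R_2$, (4.2) follows. ∎

**Remark.** The proof also gives the discrete time theorem of [4, 11], in the form stated in [10, Theorem 4.5]. There each $\mathcal S_v$ is finite or equal to $\mathbb R$, and the initial values are independent. Given the past, the variables $X_v(s)$, $v\in\mathcal V$, are independent, and each has a density depending only on earlier values of $v$ and its parents. Let every clock tick at $s=1,\dots,n$, and under $\mathbb P_0$ draw from a fixed positive probability density $\rho_v$ on $\mathcal S_v$. The factor in (4.3) becomes the conditional density of $X_v(s)$ given the past, divided by $\rho_v(X_v(s))$. The rest of the argument is unchanged.
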